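# The Proximal Average on Curved Spaces: Self-Duality and Cross-Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Goebel, Lucet and Wang proved that, on a Hilbert space, Fenchel conjugation commutes with the proximal average up to inversion of the parameter. We determine the complete Riemannian manifolds without boundary, of finite or infinite dimension, on which this theorem remains true when conjugation is read as the $c$-transform for half the squared distance. It holds for all parameters if and only if the manifold is nonnegatively cross-curved, a condition that here includes convexity of the injectivity domains. It then holds for every probability distribution of weights under which the Moreau envelopes are integrable. The same criterion settles the question for the quadratic Wasserstein space over a complete finite-dimensional manifold.

**2020 Mathematics Subject Classification:** Primary 49N15; Secondary 49Q22, 52A41, 53C20, 58B20.

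**Keywords:** $c$-transform, cross-curvature, Fenchel conjugate, Hilbert manifold, Moreau decomposition, Moreau envelope, proximal average, proximal mapping, Wasserstein space.

## 1 Overview

The *proximal average* $p_\mu(\boldsymbol f,\lambda)$ of finitely many convex, lower semicontinuous, proper functions on a Hilbert space, which originates in [2], obeys the law

$$\big(p_\mu(\boldsymbol f,\lambda)\big)^*=p_{1/\mu}(\boldsymbol f^*,\lambda). \tag{1}$$

This is the central theorem of Bauschke, Goebel, Lucet and Wang [1, Theorem 5.1]. How much of the geometry of Hilbert space does it need? At first sight all of it, since conjugation is defined through the inner product. Yet both sides can be written in terms of the distance alone. Once $\frac12\|\cdot\|^2$ is subtracted from every function, the Fenchel conjugate becomes the *$c$-transform* of optimal transport for the cost $c=\frac12d^2$. Likewise, a formula of Hare [1, Theorem 8.3] builds the average from Moreau envelopes. With $t=\mu/(1+\mu)$, the law (1) takes the form

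$$\big(\mathcal P_t(\boldsymbol f,\lambda)\big)^c=\mathcal P_{1-t}(\boldsymbol f^c,\lambda), \tag{2}$$

and this statement makes sense on every length space.

*Our goal is to find the exact range of validity of (2) among complete Riemannian manifolds without boundary, in finite or infinite dimension.* The answer (Theorem 7.2) is that (2) holds for all $t\in\,]0,1[$ precisely when the manifold is *nonnegatively cross-curved* in the sense of Definition 5.1. Hilbert spaces form the flat case, in which we recover (1). Further examples are spheres of any dimension and all sufficiently small $C^4$ deformations of the round two-sphere. On these manifolds the weights may be any probability measure for which the formula defining the average makes sense, and the envelope and proximal mapping formulas of [1] survive as well (Theorem 7.1). The same criterion governs Wasserstein spaces over finite-dimensional manifolds (Theorem 8.2).

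The proximal average has been extended to other kernels [3], saddle functions [11], nonconvex functions [5] and Bregman distances [23]. Bùi and Combettes [4] and Combettes and Cornejo [6] treat integrals of functions on a separable Hilbert space, under square-integrability assumptions. All of these works are set in linear spaces, and we know of no earlier version of (1) on curved spaces. Our results do not contain those of [3, 5, 11, 23], but they do remove the separability and square-integrability assumptions from the integral form of (1) (Corollary 7.3). On the geometric side, we build on Kim and McCann's theory of cross-curvature [13] and on the theorem of Figalli, Kim and McCann [9] that links it to convexity of the set of $c$-convex functions. Léger, Todeschi and Vialard [17] extended that theory to nonsmooth spaces. Convexity of this set alone does not imply (2) (Example 7.5). The missing ingredient is a curved Moreau decomposition, which we prove without any compactness assumption.

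Sections 2 and 3 fix notation and gather standard tools. The average is defined in Section 4, and Section 5 develops the geometry. Moreau's decomposition occupies Section 6. The main theorem is proved in Section 7, and the final Section 8 deals with Wasserstein spaces.

## 2 Standing Assumptions and Notation

In all that follows, $(X,d)$ is a length space, $c=\frac12d^2$, $t\in\,]0,1[$, and $(\Omega,\mathcal F,\lambda)$ is a probability space. On any Hilbert space $H$ we write $\mathfrak q=\frac12\|\cdot\|^2$, and $\Gamma(H)$ is the set of convex, lower semicontinuous, proper functions on $H$.

For $f\colon X\to[-\infty,+\infty]$ and $s>0$, the *Moreau envelope* and the *$c$-transform* are

$$e_sf(z)=\inf_{x\in X}\big(f(x)+c(x,z)/s\big)\qquad\text{and}\qquad f^c=-e_1f .$$

We let $\Gamma_c(X)$ be the set of proper functions $f$ with $f=f^{cc}$. Equivalently, these are the proper suprema of *elementary functions* $a-c(\cdot,y)$, where $a\in\mathbb R$ and $y\in X$. The $c$-transform is an order-reversing involution of $\Gamma_c(X)$; see [22, Chapter 5].

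A *system of exponential maps* assigns to each $x\in X$ a real Hilbert space $T_x$ and a continuous map $\exp_x\colon T_x\to X$ with $\exp_x0=x$. Given such a system, we set

$$I_x=\{v\in T_x\mid d(x,\exp_xv)=\|v\|\},\qquad h_{x,y}(v)=\mathfrak q(v)-c(y,\exp_xv).$$

The set $I_x$ is closed, and $h_{x,y}$ is continuous.

By a *complete Riemannian manifold* we mean a connected smooth manifold without boundary, modelled on a real Hilbert space of any dimension. Its smooth metric is required to induce the topology of each tangent space, and its distance is required to be complete. It always carries its usual exponential maps, so that $I_x$ is the closed injectivity domain at $x$.

## 3 Auxiliary Results

**Proposition 3.1** *Let $r,s>0$ and $f\in\Gamma_c(X)$. Then:*

(i) $e_re_s=e_{r+s}$.

(ii) *$e_tf$ is real-valued, and $e_tf+e_{1-t}f^c\ge0$.*

(iii) *$e_tf\uparrow f$ pointwise as $t\downarrow0$.*

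*Proof.* In a length space, $c(x,y)/(r+s)=\inf_z\big(c(x,z)/r+c(z,y)/s\big)$, which gives (i). It also gives

$$f(x)+f^c(y)\ge-c(x,y)\ge-c(x,z)/t-c(z,y)/(1-t). \tag{3}$$

Since $f$ and $f^c$ are proper, (ii) follows. Finally, $f(z)\ge e_tf(z)\ge-f^c(y)-c(z,y)/(1-t)$. Letting $t\downarrow0$ and then taking the supremum over $y$ yields (iii). ■

**Fact 3.2** *Let $X$ be a complete Riemannian manifold and let $x\in X$.*

(i) *The map $\exp_x$ is defined on all of $T_x$, and geodesics are locally minimal.*

(ii) *Near $(x,x)$, the cost $c$ is smooth, and there is a smooth map $(x',y')\mapsto\log_{x'}y'$ that inverts $\exp_{x'}$ on short vectors. It satisfies $\nabla_{x'}c(x',y')=-\log_{x'}y'$.*

(iii) *The set $\exp_x(I_x)$ is dense in $X$.*

*Proof.* For (i) and (ii), see [14, Chapter VIII]. Item (iii) is Ekeland's Hopf–Rinow theorem [8]. ■

When $x_k\to x$ in such a manifold, we use the normal chart at $x$ to identify $T_{x_k}$ with $T_x$ for large $k$. The inner products at $x_k$ then converge in operator norm to the one at $x$, and $\log$ is Lipschitz near $(x,x)$.

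## 4 Definition, Reformulation and a Necessary Condition

Call a family $\boldsymbol f=(f_\omega)_{\omega\in\Omega}$ in $\Gamma_c(X)$ *$t$-integrable* if $\omega\mapsto e_tf_\omega(z)$ is $\lambda$-integrable for each $z\in X$. Finite families always are, by Proposition 3.1(ii). We write $\boldsymbol f^c=(f_\omega^c)_{\omega\in\Omega}$.

**Definition 4.1 (proximal average)** *The proximal average of a $t$-integrable family is*

$$\mathcal P_t(\boldsymbol f,\lambda)=-e_t\Big(-\int e_tf_\omega\,d\lambda(\omega)\Big).$$

For a Hilbert space and $f_\omega\in\Gamma(X)$, we define

$$p_\mu(\boldsymbol f,\lambda)=\Big(\int(f_\omega+\mathfrak q/\mu)^*\,d\lambda(\omega)\Big)^*-\mathfrak q/\mu \tag{4}$$

whenever the integrand is integrable at every point. For finite $\Omega$, this is the classical proximal average [1, Proposition 4.3].

**Proposition 4.2 (the flat case)** *Let $X$ be a Hilbert space, let $\mu>0$, and set $t=\mu/(1+\mu)$. Then $(f-\mathfrak q)^c=f^*-\mathfrak q$ for every $f$, and $\Gamma_c(X)=\Gamma(X)-\mathfrak q$. Moreover, $(f_\omega-\mathfrak q)_\omega$ is $t$-integrable exactly when (4) is defined, and then*

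$$\mathcal P_t\big((f_\omega-\mathfrak q)_\omega,\lambda\big)=p_\mu(\boldsymbol f,\lambda)-\mathfrak q .$$

*Proof.* Expanding the square gives the first two claims. Since $1/t-1=1/\mu$, it also gives $e_t(f-\mathfrak q)(z)=\mathfrak q(z)/t-(f+\mathfrak q/\mu)^*(z/t)$. With $g=\int(f_\omega+\mathfrak q/\mu)^*d\lambda$, the value of the average at $x$ is therefore

$$\sup_z\big(\mathfrak q(z)/t-g(z/t)-\mathfrak q(x-z)/t\big)=g^*(x)-\mathfrak q(x)/t=p_\mu(\boldsymbol f,\lambda)(x)-\mathfrak q(x).\qquad■$$

Inverting $\mu$ replaces $t$ by $1-t$. Hence (2) is exactly (1) when $X$ is a Hilbert space.

**Proposition 4.3 (necessary condition)** *Suppose that (2) holds for every $t\in\,]0,1[$ and every pair of functions in $\Gamma_c(X)$ with equal weights. Then*

$$(\forall y_0,y_1\in X)\qquad-\tfrac12\big(c(\cdot,y_0)+c(\cdot,y_1)\big)\in\Gamma_c(X). \tag{5}$$

*Proof.* Set $g_i=-c(\cdot,y_i)$ and $\boldsymbol g=(g_0,g_1)$. By (2), $\mathcal P_t(\boldsymbol g,\lambda)=(\mathcal P_{1-t}(\boldsymbol g^c,\lambda))^c$, so this function is a supremum of elementary functions. Since $e_tg_i(z)-c(x,z)/t\le g_i(x)$ for all $x$ and $z$, we have

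$$\tfrac12(e_tg_0+e_tg_1)\le\mathcal P_t(\boldsymbol g,\lambda)\le\tfrac12(g_0+g_1).$$

Proposition 3.1(iii) now shows that $\frac12(g_0+g_1)=\sup_t\mathcal P_t(\boldsymbol g,\lambda)$, which proves (5). ■

## 5 Cross-Curvature

We list four properties that a system of exponential maps may have. Each is required for all $x,z\in X$ and all $\xi\in T_x$.

**(C1)** The set $I_x$ is convex, and $h_{x,y}$ is convex on $I_x$ for every $y\in X$.

**(C2)** $d(\exp_xv,\exp_x\xi)\le\|v-\xi\|$ for every $v\in I_x$. Equivalently, $h_{x,\exp_x\xi}(v)\ge\langle v,\xi\rangle-\mathfrak q(\xi)$.

**(C3)** If $z\in\exp_x(I_x)$, then $x\in\exp_z(I_z)$.

**(C4)** There is $w\in I_x$ such that $h_{x,y}(w)\le c(x,z)-c(y,z)$ for every $y\in X$, and

$$\limsup_{\varepsilon\downarrow0}\frac{c(x,z)-c(\exp_x\varepsilon\xi,z)}{\varepsilon}\le\langle w,\xi\rangle .$$

**Definition 5.1** *A complete Riemannian manifold is* nonnegatively cross-curved *if it satisfies (C1).*

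**Remark 5.2 (some history)** In finite dimension, (C1) is equivalent to convexity of the injectivity domains together with nonnegativity of the Ma–Trudinger–Wang tensor on all pairs of vectors. See [13], and [16, Theorem 1.2] for the form used here. The link between (C1) and (5) is due to Figalli, Kim and McCann [9] for smooth costs, and a synthetic version is in [17, Section 2.6]. We give a proof that covers cut points and infinite dimension, where minimal geodesics need not exist. Property (C4) is our substitute for them.

For the rest of this section, $X$ is a complete Riemannian manifold with more than one point. The next two lemmas use only the following consequence of (C1), which expresses nonnegative curvature in the sense of Alexandrov:

$$(\forall x,y\in X)(\forall v\in I_x)\qquad s\mapsto h_{x,y}(sv)\ \text{ is convex on }[0,1]. \tag{6}$$

**Lemma 5.3 (stability of geodesics)** *Assume (6), and let $0<\theta<1$. Suppose that $x_k\to x$ and $x_k'\to x$, that $v_k\in I_{x_k}$ is bounded, that $w_k\in I_{x_k'}$, and that*

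$$d(\exp_{x_k}\theta v_k,\exp_{x'_k}w_k)\to0 .$$

*Then $w_k-\theta v_k\to0$.*

*Proof.* Set $L_k=\|v_k\|$, and note that $\|w_k\|-\theta L_k\to0$. Fix $r\in\,]0,1[$, let $y_k=\exp_{x_k'}rw_k$, and define

$$g_k(s)=d^2(y_k,\exp_{x_k}sv_k)-\big(sL_k-d(y_k,x_k)\big)^2 .$$

On $[0,1]$, this function is nonnegative by the triangle inequality and concave by (6). We have

$$d(y_k,x_k)=r\theta L_k+o(1)\qquad\text{and}\qquad d(y_k,\exp_{x_k}\theta v_k)=(1-r)\theta L_k+o(1),$$

so $g_k(\theta)\to0$. Concavity and $g_k(1)\ge0$ give $g_k(r\theta)\le\frac{1-r\theta}{1-\theta}\,g_k(\theta)\to0$. Hence $d(y_k,\exp_{x_k}r\theta v_k)\to0$. If $r$ is small enough, the Lipschitz continuity of $\log$ near $(x,x)$ yields $rw_k-r\theta v_k\to0$. ■

**Lemma 5.4 (first variation)** *Assume (6), and let $x,z\in X$. Then:*

(i) *(C2) holds.*

(ii) *If $0\ne\xi_k\to0$ in $T_x$ and $x_k=\exp_x\xi_k$, then there is a bounded sequence $v_k\in I_{x_k}$ such that $\exp_{x_k}v_k\to z$ and*

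$$c(x,z)-c(x_k,z)\le\langle v_k,\xi_k\rangle+o(\|\xi_k\|).$$

(iii) *If $v\in I_x$ and $0<\theta<1$, then $h_{x,\exp_x\xi}(\theta v)=\langle\theta v,\xi\rangle+o(\|\xi\|)$ as $\xi\to0$.*

*Proof.* (i): Let $v\in I_x$ and $y=\exp_xv$. Since geodesics are locally minimal, (6) shows that $\varphi(s)=h_{x,y}(s\xi)$ is locally convex on $\mathbb R$, hence convex. For small $r>0$ and $m=\exp_xrv$, we have

$$c(\cdot,y)\le c(\cdot,m)/r+c(m,y)/(1-r),$$

with equality at $x$. The right side has gradient $-v$ at $x$, so $\varphi'_+(0)\ge\langle v,\xi\rangle$. Thus $\varphi(1)\ge-\mathfrak q(v)+\langle v,\xi\rangle$, that is, $c(y,\exp_x\xi)\le\mathfrak q(v-\xi)$.

(ii): By Fact 3.2(iii), we may choose $v_k\in I_{x_k}$ so that $z_k=\exp_{x_k}v_k$ satisfies $d(z_k,z)\le\|\xi_k\|^2$. In the normal chart, $x=\exp_{x_k}(-\xi_k)$. Hence (i) gives

$$c(x,z_k)-c(x_k,z_k)\le\langle v_k,\xi_k\rangle_{x_k}+\mathfrak q(\xi_k).$$

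Replacing $z_k$ by $z$, and the inner product at $x_k$ by the one at $x$, costs $o(\|\xi_k\|)$.

(iii): The lower estimate is (i). For the upper one, apply (ii) to $z=\exp_x\theta v$ and an arbitrary sequence $0\neq\xi_k\to0$. Lemma 5.3, with the constant pair $(x,v)$ as its first sequence, shows that $v_k\to\theta v$. ■

**Proposition 5.5** *On a complete Riemannian manifold, (C1) implies (C2), (C3) and (C4).*

*Proof.* Property (C2) is Lemma 5.4(i), and (C3) follows by reversing geodesics. It suffices to prove (C4) for $\xi\ne0$, because the same $w$ then serves for $\xi=0$. Let $\delta$ be the upper limit in (C4), attained along $\varepsilon_k\downarrow0$. Lemma 5.4(ii) with $\xi_k=\varepsilon_k\xi$ provides $x_k$ and $v_k$ with $\liminf\langle v_k,\xi\rangle\ge\delta$.

Fix $\theta\in\,]0,1[$. By Fact 3.2(iii), choose $w_k\in I_x$ with $d(\exp_xw_k,\exp_{x_k}\theta v_k)\to0$. Lemma 5.3 gives $w_k-\theta v_k\to0$. For each $y\in X$, using (6) and $h_{x_k,y}(0)\le0$, we obtain

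$$h_{x,y}(w_k)=h_{x_k,y}(\theta v_k)+o(1)\le\theta h_{x_k,y}(v_k)+o(1)=\theta\big(c(x,z)-c(y,z)\big)+o(1).$$

By (C1), the set $I_x$ is weakly closed and each $h_{x,y}$ is weakly lower semicontinuous on it. So a weak cluster point $w^\theta$ of $(w_k)$ lies in $I_x$ and satisfies

$$\|w^\theta\|\le d(x,z),\qquad\langle w^\theta,\xi\rangle\ge\theta\delta,\qquad(\forall y)\ \ h_{x,y}(w^\theta)\le\theta\big(c(x,z)-c(y,z)\big).$$

A weak cluster point of $w^\theta$ as $\theta\uparrow1$ is the required vector. ■

**Proposition 5.6** *On a complete Riemannian manifold, (5) implies (C1).*

*Proof.* We first verify (6). Let $z$ be the midpoint of a minimal geodesic from $y_0$ to $y_1$, and let $g$ be the function in (5). Then $g$ attains its maximum at $z$. For each $\varepsilon>0$, (5) provides $m\in X$ with

$$g\ge g(z)-\varepsilon+c(z,m)-c(\cdot,m).$$

Evaluating at $m$ gives $c(z,m)\le\varepsilon$. Letting $\varepsilon\downarrow0$, we get $g\ge g(z)-c(\cdot,z)$. Applied to subsegments of $s\mapsto\exp_xsv$, this is midpoint convexity of the continuous function in (6). Hence (6) holds.

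Now take $v_0,v_1\in I_x$ and $\theta\in\,]0,1[$. Set $\bar v=\theta(v_0+v_1)/2$, and redefine

$$g(y)=\tfrac12\big(h_{x,y}(\theta v_0)+h_{x,y}(\theta v_1)\big).$$

This function is bounded above, vanishes at $x$, and belongs to $\Gamma_c(X)$ by (5). So there are points $m_k$ with $c(x,m_k)-c(\cdot,m_k)\le g+1/k$. Evaluating at $m_k$ shows that they are bounded. Choose $w_k\in I_x$ with $d(\exp_xw_k,m_k)\to0$. Then

$$h_{x,y}(w_k)\le g(y)+o(1),\quad\text{uniformly for } y \text{ in bounded sets.} \tag{7}$$

Put $y=\exp_x\xi$ in (7), use (C2), and take the supremum over $\|\xi\|=\rho$. This gives

$$\limsup_k\|w_k-\bar v\|\le\rho^{-1}\sup_{\|\xi\|=\rho}\big(\mathfrak q(\xi)+g(\exp_x\xi)-\langle\bar v,\xi\rangle\big).$$

By Lemma 5.4(iii), the right side tends to $0$ as $\rho\downarrow0$. Thus $w_k\to\bar v$. It follows that $\bar v\in I_x$ and, by (7), that $h_{x,y}(\bar v)\le g(y)$ for all $y$. Letting $\theta\uparrow1$, we see that $I_x$ and each $h_{x,y}$ are midpoint convex. Closedness and continuity now give (C1). ■

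## 6 Moreau Envelope and Proximal Mapping

In this section, $X$ is any length space with a system of exponential maps satisfying (C1)–(C4). For $f\in\Gamma_c(X)$ and $z\in X$, define $F\colon T_z\to\,]-\infty,+\infty]$ by

$$F(v)=f(\exp_zv)+\mathfrak q(v)/t\ \text{ if } v\in I_z,\qquad F(v)=+\infty\ \text{ otherwise.} \tag{8}$$

**Proposition 6.1 (proximal mapping)** *The function $F$ belongs to $\Gamma(T_z)$ and is strongly convex, and $\min F=e_tf(z)$. If $V_tf(z)$ denotes its minimizer, then*

$$P_tf(z)=\exp_zV_tf(z)$$

*is the unique minimizer of $f+c(\cdot,z)/t$.*

*Proof.* Set $\kappa=1/t-1>0$. For $v\in I_z$, we have

$$F(v)=\sup_{y\in\operatorname{dom}f^c}\big(h_{z,y}(v)-f^c(y)\big)+\kappa\,\mathfrak q(v).$$

By (C1), $F$ is lower semicontinuous and strongly convex. Clearly $F\ge e_tf(z)$.

Given $x\in X$, (C4) at the base point $z$ provides $v\in I_z$ with $h_{z,y}(v)\le c(z,x)-c(y,x)$ for all $y$. The choice $y=\exp_zv$ gives $\mathfrak q(v)\le c(z,x)-c(\exp_zv,x)$. Therefore

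$$F(v)\le f(x)+c(x,z)/t-\kappa\,c(\exp_zv,x).$$

Hence $F$ is proper and $\min F=e_tf(z)$. If $x$ minimizes $f+c(\cdot,z)/t$, the last inequality forces $x=\exp_zv$ and $v=V_tf(z)$. ■

**Theorem 6.2 (Moreau decomposition)** *For every $f\in\Gamma_c(X)$,*

$$e_tf+e_{1-t}f^c=0. \tag{9}$$

*Proof.* Fix $z\in X$. By Proposition 3.1(ii), only the inequality "$\le$" needs proof.

*Step 1: finite maxima.* Suppose that $f=\max_{j\le n}\big(a_j-c(\cdot,y_j)\big)$. Let $x=P_tf(z)$. By (C3), $z=\exp_xv$ for some $v\in I_x$. Put $w=v/t$. We claim that $w$ belongs to

$$S=\{w'\in I_x\mid(\forall y\in X)\ h_{x,y}(w')\le f(y)-f(x)\},$$

which is closed and convex by (C1).

The minimality of $x$ says that $f(y)-f(x)\ge h_{x,y}(v)/t$ for all $y$. By (C2), for $\xi\in T_x$ and $\varepsilon>0$,

$$f(\exp_x\varepsilon\xi)-f(x)\ge\varepsilon\langle w,\xi\rangle-\varepsilon^2\mathfrak q(\xi)/t .$$

Some index $j$ is active at $\exp_x\varepsilon\xi$ along a sequence $\varepsilon\downarrow0$, and it is then active at $x$ too. Applying (C4) with $y_j$ in place of $z$, we find $w'\in I_x$ such that $\langle w',\xi\rangle\ge\langle w,\xi\rangle$ and

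$$(\forall y\in X)\qquad h_{x,y}(w')\le c(x,y_j)-c(y,y_j)\le f(y)-f(x).$$

So for every $\xi$ there is $w'\in S$ with $\langle w',\xi\rangle\ge\langle w,\xi\rangle$. The separation theorem proves the claim.

Let $\bar y=\exp_xw$. The inclusion $w\in S$ gives $f^c(\bar y)\le-f(x)-\mathfrak q(w)$, and (C2) gives $d(z,\bar y)\le(1-t)\|w\|$. Consequently,

$$e_tf(z)+e_{1-t}f^c(z)\le\big(f(x)+t\,\mathfrak q(w)\big)+\big(-f(x)-\mathfrak q(w)+(1-t)\,\mathfrak q(w)\big)=0 .$$

*Step 2: general functions.* For each nonempty finite set $J\subseteq\operatorname{dom}f^c$, let

$$f_J=\max_{y\in J}\big(-f^c(y)-c(\cdot,y)\big),$$

and let $F_J$ be the function (8) associated with $f_J$. Set $\alpha=-e_{1-t}f^c(z)$. Since $f_J^c\ge f^c$, Step 1 gives $\min F_J=-e_{1-t}f_J^c(z)\le\alpha$.

The sets $\{F_J\le\alpha\}$ are thus nonempty. They are closed, convex and bounded, and they decrease as $J$ grows. By weak compactness, they have a common point. Since $F=\sup_JF_J$, we conclude that $e_tf(z)=\min F\le\alpha$. ■

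**Corollary 6.3** *Let $f\in\Gamma_c(X)$, $z\in X$ and $v=V_tf(z)$. Then $V_{1-t}f^c(z)=-\frac{1-t}{t}v$, and for every $\xi\in T_z$,*

$$-\frac{\mathfrak q(\xi)}{1-t}\le e_tf(\exp_z\xi)-e_tf(z)+\frac{\langle v,\xi\rangle}{t}\le\frac{\mathfrak q(\xi)}{t}. \tag{10}$$

*Proof.* By (C2), $e_tf(\exp_z\xi)\le f(\exp_zv)+\mathfrak q(v-\xi)/t$, which is the right inequality. Add it to the corresponding inequality for $f^c$ and $1-t$. By (9), the envelopes cancel, so the term linear in $\xi$ must vanish. This is the formula for $V_{1-t}f^c(z)$. The inequality for $f^c$ then becomes the left inequality. ■

**Remark 6.4** In Hilbert space, (9) is Moreau's decomposition [19], and (10) is of Lasry–Lions type [15]. The claim in Step 1 is a form of Loeper's principle [18] that local subgradients are global ones. On compact manifolds, the preprint [20] establishes that principle under the weak Ma–Trudinger–Wang condition, and (9) can be deduced from it there. We do not use [20].

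## 7 Conjugate

**Theorem 7.1 (conjugate, envelope and proximal mapping)** *Let $X$ be a length space with a system of exponential maps satisfying (C1)–(C4). Let $\boldsymbol f$ be $t$-integrable, and set $p=\mathcal P_t(\boldsymbol f,\lambda)$. Then $\boldsymbol f^c$ is $(1-t)$-integrable, $p\in\Gamma_c(X)$, and:*

(i) $p^c=\mathcal P_{1-t}(\boldsymbol f^c,\lambda)$.

(ii) $e_tp=\int e_tf_\omega\,d\lambda(\omega)$.

(iii) *$P_tp(z)=\exp_z\big(\int V_tf_\omega(z)\,d\lambda(\omega)\big)$ for every $z\in X$, where the integral exists in the weak sense.*

*Proof.* Write $u_\omega=e_tf_\omega$ and $u=\int u_\omega\,d\lambda$, so that $p=-e_t(-u)$. By (9), the family $\boldsymbol f^c$ is $(1-t)$-integrable and

$$\int e_{1-t}f^c_\omega\,d\lambda=-u. \tag{11}$$

Fix $z\in X$ and put $v_\omega=V_tf_\omega(z)$. For $\xi\in T_z$, (10) shows that

$$\langle v_\omega,\xi\rangle=\lim_{k\to\infty}tk\big(u_\omega(z)-u_\omega(\exp_z(\xi/k))\big),$$

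so $\omega\mapsto\langle v_\omega,\xi\rangle$ is measurable. By (10) again, it differs by a bounded amount from the integrable function $t\big(u_\omega(z)-u_\omega(\exp_z\xi)\big)$. The resulting linear map $T_z\to L^1(\lambda)$ has a closed graph and is therefore bounded. Hence there is $\bar v\in T_z$ with $\langle\bar v,\xi\rangle=\int\langle v_\omega,\xi\rangle\,d\lambda$ for all $\xi$.

For every $y\in X$,

$$u_\omega(y)\le f_\omega(\exp_zv_\omega)+c(y,\exp_zv_\omega)/t=u_\omega(z)-h_{z,y}(v_\omega)/t .$$

By (C1), the function equal to $h_{z,y}$ on $I_z$ and to $+\infty$ elsewhere is the supremum of its continuous affine minorants. Each such minorant $\ell$ satisfies $\ell(\bar v)=\int\ell(v_\omega)\,d\lambda\le t\big(u(z)-u(y)\big)$. Thus $\bar v\in I_z$ and

$$(\forall y\in X)\qquad h_{z,y}(\bar v)\le t\big(u(z)-u(y)\big).$$

With $\bar x=\exp_z\bar v$, this says that $u-c(\cdot,\bar x)/t$ attains its maximum at $z$. In other words,

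$$p(\bar x)+c(\bar x,z)/t=u(z). \tag{12}$$

On the other hand, $p+c(\cdot,z)/t\ge u(z)$ by the definition of $p$. This proves (ii) and shows that $p$ is proper.

Proposition 3.1(i), item (ii) and (11) now give

$$p^c=-e_{1-t}e_tp=-e_{1-t}u=\mathcal P_{1-t}(\boldsymbol f^c,\lambda),$$

which is (i). Applying (i) to $\boldsymbol f^c$ and $1-t$ yields $p^{cc}=p$, so $p\in\Gamma_c(X)$. Finally, (iii) follows from (12) and the uniqueness in Proposition 6.1. ■

We have arrived at the main result.

**Theorem 7.2 (characterization)** *For a complete Riemannian manifold $X$, of finite or infinite dimension, the following are equivalent.*

(i) *$X$ is nonnegatively cross-curved.*

(ii) *For every $t\in\,]0,1[$, every probability space and every $t$-integrable family $\boldsymbol f$, the family $\boldsymbol f^c$ is $(1-t)$-integrable and*

$$\big(\mathcal P_t(\boldsymbol f,\lambda)\big)^c=\mathcal P_{1-t}(\boldsymbol f^c,\lambda).$$

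(iii) *This identity holds for every $t\in\,]0,1[$ and every pair of functions in $\Gamma_c(X)$ with equal weights.*

(iv) *Condition (5) holds.*

*In this case, all conclusions of Theorem 7.1 are valid.*

*Proof.* The case of a single point is trivial. Otherwise, Proposition 5.5 and Theorem 7.1 give (i)⇒(ii) and the last assertion. The implication (ii)⇒(iii) is clear, (iii)⇒(iv) is Proposition 4.3, and (iv)⇒(i) is Proposition 5.6. ■

The proof of necessity uses parameters arbitrarily close to an endpoint of $]0,1[$. We do not know whether the identity for a single parameter already forces (i).

**Corollary 7.3 (Hilbert space)** *Let $X$ be any real Hilbert space, let $\mu>0$, and let $f_\omega\in\Gamma(X)$ for $\omega\in\Omega$. Suppose that $\omega\mapsto(f_\omega+\mathfrak q/\mu)^*(x)$ is integrable for each $x\in X$. Then $p_\mu(\boldsymbol f,\lambda)\in\Gamma(X)$, the average $p_{1/\mu}(\boldsymbol f^*,\lambda)$ is defined, and (1) holds.*

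*Proof.* Here $I_x=X$, and $h_{x,y}(v)=\mathfrak q(v)-\mathfrak q(x+v-y)$ is affine in $v$. Combine Theorem 7.2 with Proposition 4.2. ■

For finite $\Omega$, this is [1, Theorem 5.1]. The hypothesis asks only that the integral in (4) exist. For instance, let $X=\mathbb R$, $\mu=1$ and $a\in L^1(\lambda)\smallsetminus L^2(\lambda)$. Let $f_\omega$ equal $-\mathfrak q(a(\omega))$ at $a(\omega)$ and $+\infty$ elsewhere. Then $(f_\omega+\mathfrak q)^*(x)=a(\omega)x$ is integrable. The domains have no square-integrable selection, so this family lies outside the setting of [4, 6].

**Example 7.4 (curved spaces)** In view of Remark 5.2, the conditions of Theorem 7.2 hold on the following manifolds.

(i) Round spheres, their finite products, and the manifolds that are biquotients of compact Lie groups with bi-invariant metrics [13, 16].

(ii) The unit sphere of any Hilbert space of dimension at least two. Indeed, each instance of (C1) involves only a sphere of dimension at most three.

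(iii) The two-sphere with any smooth metric sufficiently $C^4$-close to the round one. Its injectivity domains are convex by [10], and its cross-curvature is nonnegative by [7, Theorem 1].

The conditions fail if some sectional curvature is negative, since this violates (C2). They also fail on certain surfaces of positive curvature [12].

**Example 7.5 (boundaries cannot be allowed)** Let $X$ be the closed unit disc in $\mathbb R^2$. Then (5) holds, because the function appearing there is elementary. Nevertheless, (2) fails for $t=\frac12$ and suitable weights.

*Proof.* Let $f=-c(\cdot,(0,1))$, $u=e_{1/2}f$, $u'=e_{1/2}f^c$ and $z=(\frac34,\frac12)$. The infimum defining $u(z)$ is attained only at the projection $x=(1,0)$ of $(\frac32,0)$ onto $X$. By compactness, the infimum defining $u'(z)$ is attained at some $y\in X$. If $u(z)+u'(z)=0$, then equality holds throughout (3). This forces $y=2z-x=(\frac12,1)$, which is not in $X$. Hence $u(z)+u'(z)>0$.

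Now consider $\boldsymbol f=(f,0)$ with weights $(s,1-s)$, and note that $0^c=0$. Its average $p$ satisfies $e_{1/2}p\ge su$. If (2) held, we would get

$$s\,e_{s/2}u=e_{1/2}(su)\le e_1p=e_{1/2}(-su')\le-su'.$$

Since $u$ is continuous, $e_{s/2}u(z)\to u(z)$ as $s\downarrow0$. So (2) fails for all small $s>0$. ■

## 8 Wasserstein Spaces

Let $M$ be a complete Riemannian manifold of finite dimension. Let $\mathcal W(M)$ be the space of Borel probability measures on $M$ with finite second moment, equipped with the quadratic Wasserstein distance. It is a geodesic space [22, Chapter 7].

We use the familiar device of representing measures by random variables. Let $L$ be the space of classes of Lebesgue measurable maps $[0,1]\to M$ with law in $\mathcal W(M)$, with cost

$$c(x,y)=\int_0^1c\big(x(s),y(s)\big)\,ds .$$

For $x\in L$, let $T_x$ be the Hilbert space of square-integrable vector fields along $x$, and define $\exp_x$ pointwise. These maps are continuous by dominated convergence. A measurable selection of minimal geodesics shows that $L$ is a geodesic space.

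**Lemma 8.1** *If $M$ is nonnegatively cross-curved, then $L$ satisfies (C1)–(C4).*

*Proof.* A field $v$ lies in $I_x$ exactly when $v(s)\in I_{x(s)}$ almost everywhere, and $h_{x,y}(v)=\int h_{x(s),y(s)}(v(s))\,ds$. Hence (C1)–(C3) follow from the same properties of $M$.

For (C4), fix $x,z\in L$ and $\xi\in T_x$. By the measurable selection theorem, we may choose a measurable $w(s)$ that maximizes $\langle\cdot,\xi(s)\rangle$ over the nonempty compact set

$$\{v\in I_{x(s)}\mid\exp_{x(s)}v=z(s)\}.$$

Then $w\in I_x$ and $h_{x,y}(w)=c(x,z)-c(y,z)$ for every $y\in L$. In finite dimension, the vectors $v_k$ of Lemma 5.4(ii) cluster in the displayed set. Therefore

$$\limsup_{\varepsilon\downarrow0}\varepsilon^{-1}\Big(c\big(x(s),z(s)\big)-c\big(\exp_{x(s)}\varepsilon\xi(s),z(s)\big)\Big)\le\langle w(s),\xi(s)\rangle .$$

For $\varepsilon\le1$, these quotients are dominated by the integrable function $\|\xi(s)\|\big(d(x(s),z(s))+\|\xi(s)\|\big)$. Fatou's lemma completes the proof. ■

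**Theorem 8.2 (Wasserstein space)** *Let $M$ be a complete Riemannian manifold of finite dimension. For $X=\mathcal W(M)$, each of the statements (ii) and (iii) of Theorem 7.2 holds if and only if $M$ is nonnegatively cross-curved. In that case, for every $t$-integrable family, $\mathcal P_t(\boldsymbol f,\lambda)\in\Gamma_c(X)$ and Theorem 7.1(ii) holds.*

*Proof.* Let $\pi\colon L\to\mathcal W(M)$ be the surjection that sends a map to its law. We have

$$d(\pi x,\nu)=\inf\{d(x,y)\mid\pi y=\nu\}. \tag{13}$$

Indeed, if $x$ takes finitely many values, then its level sets are nonatomic, so every coupling of $\pi x$ and $\nu$ is the law of some pair $(x,y)$. The general case follows by density, both sides of (13) being $1$-Lipschitz in $x$.

By (13), $e_s(g\circ\pi)=(e_sg)\circ\pi$ for every $s>0$ and every $g\colon\mathcal W(M)\to[-\infty,+\infty]$. Composition with $\pi$ thus commutes with the $c$-transform and with the proximal average. If $M$ is nonnegatively cross-curved, all the asserted properties descend from $L$, where they hold by Lemma 8.1 and Theorem 7.1.

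Conversely, suppose that (iii) holds on $\mathcal W(M)$. Let $g=-\frac12\big(c(\cdot,y_0)+c(\cdot,y_1)\big)$ on $M$, and let $G(\nu)=\int g\,d\nu$. Proposition 4.3, applied to the Dirac measures $\delta_{y_0}$ and $\delta_{y_1}$, gives $G=G^{cc}$. Take a dense sequence $(a_j)$ in $M$, and set

$$\gamma_n=\max_{j\le n}\big(-g(a_j)-c(\cdot,a_j)\big).$$

Then $\gamma_n\uparrow g^c$, since $g$ is continuous. Given $m\in\mathcal W(M)$, let $\nu_n$ be its image under a Borel map that selects a maximizing $a_j$. Then

$$G^c(m)\ge-G(\nu_n)-c(m,\nu_n)\ge\int\gamma_n\,dm .$$

Monotone convergence yields $G^c(m)\ge\int g^c\,dm$. Hence, for $z\in M$,

$$g(z)=G^{cc}(\delta_z)\le\sup_m\int\big(-g^c-c(z,\cdot)\big)\,dm\le g^{cc}(z)\le g(z).$$

So $M$ satisfies (5), and Theorem 7.2 shows that it is nonnegatively cross-curved. ■

**Remark 8.3** That cross-curvature passes between a space and its Wasserstein space, in a synthetic sense, was shown in [17, Theorem 1.5]. The contribution of Theorem 8.2 is the conjugacy formula. The descent argument applies to every surjection satisfying (13). Compact Lie groups with bi-invariant metrics are Riemannian quotients of Hilbert space [21], so it also gives a second route from the flat case to (2) on round spheres. Theorem 7.2 requires no such presentation.
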